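# Minimax Separation Rates for Testing the Number of Local Extrema

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of the hypothesis that a regression function has at most $k$ local extrema, when it is known to have at most $H$. There are $n$ observations with Gaussian errors of known variance $\sigma^2$. The smallest uniformly detectable squared distance from the null hypothesis, summed over the design points, is shown to have exact order
$$\sigma^2(H-k)\,\frac{\log^4\{en/(H-k)\}}{\log^3 n},$$
provided that $k<H\le n-2$, $k\le n/2$ and $\min(k,H-k)\le n^{1-\eta}$ for a fixed $\eta>0$. An example shows that the last condition cannot be dropped. The lower bound applies to every test, including those based on Bayes factors. A single lower confidence bound for the number of extrema attains the rate without knowledge of $H$. For an equally spaced design and $H\le n^\gamma$ with $\gamma<1/(2\alpha+1)$, bounding $\alpha$ derivatives of the curve does not improve the rate.

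## 1. Introduction

This paper concerns inference on the shape of a function $f_0$ observed with noise at $n$ points. Wheeler, Dunson and Herring (2016) assume that $f_0$ lies in the class $\mathcal F^H$ of continuously differentiable functions with at most $H$ interior extrema, where $H$ is elicited in advance. Using a prior over local extrema splines, they compare the functions having at most $k$ extrema with the rest of $\mathcal F^H$. Their Proposition 2 states that the Bayes factor diverges at a fixed function in the alternative. It does not say how small a departure from the null can be detected, or how much is gained by knowing $H$.

We answer both questions, up to constants, for the best possible test. With unit error variance, $k\le n/2$ and $\min(k,H-k)\le n^{1-\eta}$, the critical squared distance has order $\psi_n(H-k)$, where
$$\psi_n(\Delta)=\Delta\,\frac{\log^4(en/\Delta)}{\log^3 n}. \tag{1}$$
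When $H-k\le n^{1-\eta}$, each extremum allowed beyond the null costs a multiple of $\log n$, and the $k$ extrema allowed by the null cost nothing. At the other end, $k=0$ and $H=n-2$ give the exact rate $n/\log^3 n$ for testing monotonicity against all alternatives.

Most optimality results for shape tests restrict the alternative by smoothness. Dümbgen and Spokoiny (2001), Baraud et al. (2005) and Salomond (2018) use distances of supremum type. Juditsky and Nemirovski (2002) obtain rates in integral norms up to logarithmic factors, and Scott et al. (2015) study consistency of Bayes factors for monotonicity. Without smoothness, Blanchard et al. (2018) bound the critical squared distance above by order $n$ for every convex null. For the orthant they bound it below by order $n/\log^3 n$, leaving a logarithmic gap.

Less is known when the alternative is restricted by shape. Wei et al. (2019) treat nested convex cones, including constant against monotone vectors. Daskalakis et al. (2014) test monotonicity of a discrete distribution with a bounded number of modes, in total variation. The closest formulation to ours is that of Carpentier and Verzelen (2019), who test one level of sparsity against another. Their distance to the null is a sum over coordinates. Here both classes are nonconvex, and the distance created by one extremum may be spread over all scales.

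Our upper bound rests on two deterministic results. The first bounds the cost of removing one extremum by a multiscale norm, independently of how many extrema remain. Combined with the idea of minimizing the number of extrema over a confidence region (Donoho, 1988; Davies and Kovac, 2001), it gives the rate $(H-k)\log n$. The second controls the distance from monotonicity by polynomially many local contrasts, which lets us aggregate violations too small to be seen individually.

The scalar tools are borrowed. Moment matching and unbiased estimation of smooth surrogates come from Lepski et al. (1999), Juditsky and Nemirovski (2002) and Cai and Low (2011). The amplitude $\log^2(en/\Delta)/\log^{3/2}n$ behind (1) also appears in Carpentier et al. (2021), who use Chebyshev polynomials to estimate the smallest of $n$ Gaussian means.

## 2. Model

### 2.1 Hypotheses and Separation

Let $y_i=f_0(x_i)+\sigma\xi_i$, where $x_1<\dots<x_n$ are fixed and the $\xi_i$ are independent standard normal. We assume that $\sigma$ is known and rescale so that $\sigma=1$. Write $Y=\theta+\xi$ with $\theta_i=f_0(x_i)$, and put $L=\log n$. An interval is a set of consecutive indices, and $\|\cdot\|$ is the Euclidean norm.

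Let $\operatorname{ext}(\theta)$ be the number of sign changes among the increments $\theta_{i+1}-\theta_i$, ignoring zeros. With a flat peak or trough counted once, the vectors generated by $\mathcal F^H$ form the closed set
$$\mathcal F_n^H=\{\theta\in\mathbb R^n:\operatorname{ext}(\theta)\le H\}.$$
Let $d_k(\theta)$ be the Euclidean distance from $\theta$ to $\mathcal F_n^k$. For $0\le k<H\le n-2$, the minimax risk at squared separation $\rho$ is
$$R_n(k,H,\rho)=\inf_\phi\Big\{\sup_{\theta\in\mathcal F_n^k}E_\theta\phi+\sup_{\theta\in\mathcal F_n^H,\ d_k^2(\theta)\ge\rho}E_\theta(1-\phi)\Big\}, \tag{2}$$
where $\phi$ ranges over all tests. Dividing $\rho$ by $n$ gives the separation in mean square over the design.

### 2.2 Lower Bounds

**Theorem 1.** *There is an absolute constant $c>0$ such that*
$$R_n\{k,H,c\,\psi_n(H-k)\}\to1$$
*as $n\to\infty$, uniformly over $0\le k\le n/2$ and $k<H\le n-2$.*

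A Bayes factor compared with a threshold is a test. Hence no choice of prior, even one depending on $n$, separates the hypotheses uniformly below this rate. The bound continues to hold when $\sigma$ is unknown.

*Remark:* Wheeler et al. exclude flat regions when testing. This does not affect Theorem 1, since vectors with no zero increment are dense in each $\mathcal F_n^H$ and power functions are continuous.

When both $k$ and $H-k$ are proportional to $n$, the problem can be harder than (1) indicates.

**Proposition 1.** *There is an absolute constant $c>0$ such that $R_n(\lfloor3n/8\rfloor,\,n-2,\,cn/\log n)\to1$.*

Here $\psi_n(H-k)$ has order $n/\log^3n$, so an upper bound matching Theorem 1 requires a further restriction.

## 3. Test Construction

### 3.1 Removing Extrema

Call $u\in\mathbb R^n$ a *bump* if it is nonnegative, nondecreasing up to some index, and nonincreasing thereafter. Define the norm
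$$\|z\|_*=\sup\{|\langle z,u\rangle|:\ u\text{ is a bump},\ \|u\|\le1\}.$$

**Proposition 2.** *If $k<H$, $\theta\in\mathcal F_n^H$ and $\mu\in\mathcal F_n^k$, then*
$$d_k^2(\theta)\le2(H-k)\,\|\theta-\mu\|_*^2 .$$

The factor is $H-k$, although $\theta$ and $\mu$ may have all their extrema in different places. Equality holds for $k=0$, $H=1$, $\theta=(0,2,0)$ and $\mu=(0,1,1)$.

Up to a constant, the norm $\|\cdot\|_*$ is a maximum of polynomially many linear forms.

**Lemma 1.** *There is an absolute constant $A\ge1$ with the following property. For every interval $B$ with $|B|\ge2$, there is a set $\mathcal N_B$ of at most $|B|^A$ vectors, supported in $B$ and of norm at most one, such that every $z$ supported in $B$ satisfies*
$$\|z\|_*\le A\max_{w\in\mathcal N_B}\langle z,w\rangle .$$

Put $t=C_0L^{1/2}$ with $C_0=A(2A+8)^{1/2}$. Our first statistic is
$$\hat K_1=\min\{\operatorname{ext}(\mu):\|Y-\mu\|_*\le t\}.$$

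### 3.2 Local Contrasts

For an interval $I$, let $\theta_I$ be the restriction of $\theta$ to $I$. Let $\Pi_I\theta$ be the projection of $\theta_I$ onto the nondecreasing vectors on $I$, and put $\delta_I(\theta)=\|\theta_I-\Pi_I\theta\|^2$. Vectors on an interval are extended by zero when inner products or $\|\cdot\|_*$ are taken.

For $|I|\ge2$, let $\mathcal D_I$ consist of the nonzero vectors
$$w-\Pi_Bw,\qquad B\subset I\text{ an interval},\quad |B|\ge2,\quad w\in\mathcal N_B,$$
scaled to unit length. Then $1\le|\mathcal D_I|\le|I|^{A+2}$. Each $v\in\mathcal D_I$ is a multiple of a projection residual, so $\langle\theta,v\rangle\le0$ whenever $\theta$ is nondecreasing on $I$. Define
$$V_I(\theta)=\max_{v\in\mathcal D_I}\langle\theta,v\rangle_+ ,$$
where $a_+=\max(a,0)$, and put $V_I=0$ for singletons.

**Proposition 3.** *For every $\theta$ and every interval $I$,*
$$\delta_I(\theta)\le4A^2\{\operatorname{ext}(\theta_I)+1\}V_I^2(\theta). \tag{3}$$
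*If $I$ is the disjoint union of two intervals $I'$ and $I''$, then*
$$\delta_I(\theta)\le\delta_{I'}(\theta)+\delta_{I''}(\theta)+2A^2V_I^2(\theta). \tag{4}$$

To aggregate the contrasts we need a function that is bounded on the negative half-line and grows quickly just to the right of zero. We use the limiting Chebyshev function of van der Maas (1954). Fix $\eta\in(0,1)$ and define
$$b=2t,\qquad\omega=\frac{\eta L^{1/2}}{10C_0},\qquad\lambda=\omega^2b=\frac{\eta^2L^{3/2}}{50C_0},\qquad g(z)=\cosh\big[\omega\{z(2b-z)\}^{1/2}\big].$$

**Lemma 2.** *One has $g\ge-1$ on $\mathbb R$, $g\le1$ on $(-\infty,0]$, and $g(z)\ge\frac12\exp\{(\lambda z)^{1/2}\}$ on $[0,2t]$. There is a function $\tilde g$ such that $|\tilde g|\le n^{\eta/4}$ and $E\tilde g(z+\xi_1)=g(z)$ for all real $z$.*

### 3.3 A Lower Confidence Bound

A *pattern with $k$ cuts* is a partition of $\{1,\dots,n\}$ into $k+1$ intervals $J$, called pieces, with alternating signs $s_J\in\{-1,1\}$. A vector $\mu$ *follows* the pattern if $s_J\mu$ is nondecreasing on each piece. Every $\theta$ follows a pattern with $\operatorname{ext}(\theta)$ cuts. Conversely, a vector following a pattern with $k$ cuts lies in $\mathcal F_n^k$, because the increment across a cut is compatible with the sign of one of the two adjacent pieces.

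Call a subset of $\{1,\dots,n\}$ *dyadic* if it has the form $\{(i-1)2^j+1,\dots,i2^j\}$ with $j\ge1$. There are fewer than $n$ dyadic intervals. For a pattern $\mathcal P$, put
$$T(\mathcal P)=\sum_I\frac1{|\mathcal D_I|}\sum_{v\in\mathcal D_I}\tilde g(s_I\langle Y,v\rangle).$$
The outer sum is over the dyadic intervals contained in a piece, and $s_I$ is the sign of that piece.

Accept $\mathcal P$ if $T(\mathcal P)\le2n$ and $V_J(s_JY)\le t$ for every piece $J$. A pattern of singletons is always accepted. Let $\hat K_2$ be the smallest number of cuts in an accepted pattern, and define
$$\hat K=\max(\hat K_1,\hat K_2).$$
This statistic depends on $\eta$, but not on $k$ or $H$.

**Theorem 2.** *There are constants $C_\eta$ and $n_\eta$ such that, for $n\ge n_\eta$ and every $\theta\in\mathbb R^n$, the following hold together with probability at least $1-1/n$:*

*(a) $\hat K\le\operatorname{ext}(\theta)$;*

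*(b) $d_k^2(\theta)<C_\eta\psi_n(H-k)$ whenever $\hat K\le k<H\le n-2$, $\operatorname{ext}(\theta)\le H$ and $\min(k,H-k)\le n^{1-\eta}$.*

*Consequently, if $\min(k,H-k)\le n^{1-\eta}$, the test that rejects when $\hat K>k$ gives*
$$R_n\{k,H,C_\eta\psi_n(H-k)\}\le2/n .$$

Theorems 1 and 2 establish the rate stated in the abstract. In this range the difficulty of the problem depends on the number of extrema actually present, but knowing a bound on that number improves only the constant.

*Remark:* We do not determine the rate when both $k$ and $H-k$ are $n^{1-o(1)}$. We have also not optimized the constants or the cost of computing $\hat K$.

## 4. Smooth Curves

The class $\mathcal F^H$ places no bound on a function or its derivatives, and the curves used to prove Theorem 1 are steep. For moderate $H$ this is inessential.

**Theorem 3.** *Let $x_i=i/n$. Fix an integer $\alpha\ge1$, a constant $M>0$ and $0<\gamma<1/(2\alpha+1)$. Restrict the two suprema in (2) to functions in $\mathcal F^k$ and $\mathcal F^H$, respectively, whose derivatives of orders $0,\dots,\alpha$ are bounded by $M$ on $[0,1]$, leaving $d_k$ unchanged. There are $c,C>0$, depending only on $\alpha$ and $\gamma$, such that the restricted risk tends to one at $\rho=c(H-k)\log n$ and to zero at $\rho=C(H-k)\log n$, uniformly over $0\le k<H\le n^\gamma$.*

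In particular, for fixed $k<H$ the critical root mean square distance has order $(\log n/n)^{1/2}$ at every such level of smoothness.

## Appendix 1

### Proofs of results

Throughout, $C$ denotes an absolute constant that may change between occurrences. In asymptotic arguments $n$ is taken sufficiently large. A *block* of a vector is a maximal interval on which it is constant.

**Proof of Theorem 1.** Put $\Delta=H-k$ and $\beta=L^{1/2}$. It suffices to find two priors that give probability tending to one to the null and to the separated alternative, respectively, and whose marginal laws for $Y$ have total variation distance tending to zero.

We first record a bound on $d_k$. Suppose that at each of $q$ indices, the two adjacent increments of $\theta$ have opposite signs and absolute values at least $a$. Then
$$d_k^2(\theta)\ge(q-k)a^2/6. \tag{5}$$
Indeed, a vector $\mu\in\mathcal F_n^k$ has adjacent increments of strictly opposite signs at no more than $k$ indices. At each remaining one of the $q$ indices, an adjacent increment of $\theta-\mu$ has absolute value at least $a$. That index and its two neighbours therefore contribute at least $a^2/2$ to $\|\theta-\mu\|^2$. Each coordinate is counted at most three times, which proves (5).

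All vectors below have $\theta_1=0$. Their first $k+1$ increments alternate between $4\beta$ and $-4\beta$, ending with $4\beta$. This initial zigzag produces $k$ extrema.

*Case 1: $\Delta\le n^{1/4}$.* Let the null vector continue with one increment $4\beta$ and then remain constant. Put $J=\lceil\Delta/2\rceil$. Choose $J$ disjoint sets, each containing $N=\lfloor n/(5J)\rfloor$ even indices from $\{k+4,\dots,n-1\}$. This is possible because $k\le n/2$. Under the alternative prior, add $a=\beta/2$ at one uniformly chosen index in each set, independently.

The resulting vector has $k+2J-1\le H$ extrema. By (5) with $q=k+J$,
$$d_k^2(\theta)\ge\Delta L/48\ge\psi_n(\Delta)/96 .$$
The second moment of the likelihood ratio under the null vector is
$$\{1+(e^{a^2}-1)/N\}^J\le\exp(CJ^2n^{-3/4})\to1,$$
so the total variation distance tends to zero.

*Case 2: $\Delta>n^{1/4}$.* We first construct two scalar distributions. Put $D=\lceil8L\rceil$. For $1/(en)\le p\le1/2$, let
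$$a=\beta\left\{\frac{\log(1/p)}{2D}\right\}^2\le\beta. \tag{6}$$
Take the nodes $\zeta_j=-\beta\{1-\cos(j\pi/D)\}/2$, $0\le j\le D$. Let $\kappa_j$ be the Lagrange weights for which $P(a)=\sum_j\kappa_jP(\zeta_j)$ for all polynomials $P$ of degree at most $D$. Then $\sum_j\kappa_j=1$, and $\kappa_j$ has sign $(-1)^j$.

Apply this identity to $P(z)=T_D(1+2z/\beta)$, where $T_D$ is the Chebyshev polynomial. Since $P(\zeta_j)=(-1)^j$ and $1+2x\le\cosh(2x^{1/2})$,
$$\sum_j|\kappa_j|=T_D(1+2a/\beta)\le\exp\{2D(a/\beta)^{1/2}\}=1/p .$$
Thus $p_0=1-p\sum_j(\kappa_j)_+$ is nonnegative. Writing $[z]$ for a unit mass at $z$, define the probability distributions
$$G_0=p_0[0]+p\sum_j(\kappa_j)_+[\zeta_j],\qquad G_1=p_0[0]+p[a]+p\sum_j(-\kappa_j)_+[\zeta_j].$$
They have the same first $D$ moments.

Consider any two distributions on $[-\beta,\beta]$ whose moments $m_l$ and $m_l'$ agree for $l\le D$. By the Hermite expansion and the Cauchy–Schwarz inequality, their convolutions with $N(0,1)$ have total variation distance at most
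$$\frac12\Big\{\sum_{l>D}\frac{(m_l-m_l')^2}{l!}\Big\}^{1/2}\le\Big(\sum_{l>D}\frac{L^l}{l!}\Big)^{1/2}\le\Big(\sum_{l>D}e^{-l}\Big)^{1/2}\le n^{-4}. \tag{7}$$

Now take $p=\Delta/(en)$. After the zigzag, continue with increments $4\beta,0,4\beta,0,\dots$. Each of the first $N=\lfloor n/5\rfloor$ tied pairs is preceded and followed by a rise. Add $2^{-1/2}(z_i,-z_i)$ to the $i$th pair, where the $z_i$ are independent with common law $G_0$ or $G_1$. The neighbouring rises remain larger than $\beta$, so
$$\operatorname{ext}(\theta)=k+2S,\qquad S=\#\{i:z_i>0\}.$$
The perturbations lie along orthonormal directions. By (7), the two laws of $Y$ have total variation distance at most $n^{-3}$.

Under $G_0$ one has $S=0$. Under $G_1$, $S$ is binomial with mean between $\Delta/14$ and $\Delta/13$. Chebyshev's inequality gives $\Delta/20\le S\le\Delta/2$ with probability $1-O(n^{-1/4})$. On this event $\theta\in\mathcal F_n^H$, and (5) and (6) give
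$$d_k^2(\theta)\ge\Delta a^2/60\ge c\,\psi_n(\Delta).\qquad\square$$

**Proof of Proposition 1.** Take $G_0$ and $G_1$ as above with $p=1/2$. Let $G_i'$ be the law of $\pm\{\beta(a-Z)/2\}^{1/2}$, where $Z\sim G_i$ and the sign is independent and uniform. These laws are supported in $[-\beta,\beta]$ and have the same first $D$ moments, so (7) applies.

Use the increments $4\beta,0,4\beta,0,\dots$ without a zigzag, and perturb the first $\lfloor(n-2)/2\rfloor$ tied pairs as before. Under $G_1'$, a perturbation is positive with probability $1/4$. Hence $\operatorname{ext}(\theta)/n\to1/4$ in probability, and the null holds with probability tending to one.

Under $G_0'$, a perturbation is positive with probability $1/2$, and it is then at least $(\beta a/2)^{1/2}$. By (5), with probability tending to one,
$$d_{\lfloor3n/8\rfloor}^2(\theta)\ge\frac n9\cdot\frac{\beta a}{12}\ge\frac{cn}L.\qquad\square$$

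**Proof of Proposition 2.** Fix $\tau>\|\theta-\mu\|_*$. Since $d_H(\theta)=0$, it suffices to show that
$$d_{h-1}^2(\theta)\le d_h^2(\theta)+2\tau^2\qquad(k<h\le H). \tag{8}$$
Let $\nu$ be a nearest point to $\theta$ in $\mathcal F_n^h$. We may assume that $\operatorname{ext}(\nu)=h$, as otherwise (8) is immediate. A small shift of $\nu$ on one of its blocks changes the sign of no increment. Hence $\theta-\nu$ is orthogonal to the space $E$ of vectors that are constant on the blocks of $\nu$.

Let $P_0,\dots,P_{h+1}$ be, in order, the first block, the $h$ blocks at which $\nu$ changes direction, and the last block. These are alternately peaks and troughs. Put $s_j=1$ for a peak and $s_j=-1$ for a trough. Let $W_j$ run from the start of $P_{j-1}$ to the end of $P_{j+1}$, with $P_{-1}=P_0$ and $P_{h+2}=P_{h+1}$. For each real $\ell$, the vector
$$u_j(\ell)=\{s_j(\nu-\ell)\}_+1_{W_j}$$
is a bump in $E$. Choose $\ell_j$ so that $u_j=u_j(\ell_j)$ has norm $\tau$. By orthogonality,
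$$\langle s_j(\mu-\ell_j),u_j\rangle=\tau^2+s_j\langle\mu-\theta,u_j\rangle>0 .$$
Therefore some index $q_j$ in the support of $u_j$ satisfies $s_j(\mu_{q_j}-\ell_j)>0$.

Suppose that, for every adjacent peak and trough, the level $\ell_j$ chosen for the peak is at least that chosen for the trough. The supports of $u_j$ and $u_{j+1}$ are then disjoint intervals containing $P_j$ and $P_{j+1}$. Thus $q_0<\dots<q_{h+1}$, and $\mu$ strictly rises and falls in alternation along these indices. This gives $\operatorname{ext}(\mu)\ge h>k$, a contradiction.

After changing all signs if necessary, there are therefore a peak $P_j$ and a trough $P_{j+1}$ with $\ell_j<\ell_{j+1}$. Put $\ell=\ell_j$ and
$$\tilde\nu=\nu-u_j(\ell)+u_{j+1}(\ell)\in E .$$
This vector equals $\min(\nu,\ell)$ on $W_j\setminus W_{j+1}$, equals $\ell$ on $W_j\cap W_{j+1}$, and equals $\max(\nu,\ell)$ on $W_{j+1}\setminus W_j$. It is therefore nondecreasing on $W_j\cup W_{j+1}$, which covers at least two of the $h+1$ monotone runs of $\nu$.

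The preceding trough, if there is one, has not been raised. The following peak, if there is one, has not been lowered. All other runs therefore keep their direction, and $\operatorname{ext}(\tilde\nu)\le h-1$.

Finally, $u_j(\ell)$ and $u_{j+1}(\ell)$ have disjoint supports and norms at most $\tau$. Hence
$$\|\theta-\tilde\nu\|^2=\|\theta-\nu\|^2+\|\nu-\tilde\nu\|^2\le d_h^2(\theta)+2\tau^2,$$
which proves (8). $\square$

**Proof of Lemma 1.** Let $m=|B|$. The restriction of a bump to $B$ splits into two monotone parts. We take a union over the at most $2m$ choices of starting point and orientation. It then suffices to treat nonnegative nonincreasing vectors $u$ on $\{1,\dots,m'\}$ with $m'\le m$.

Put $J=\lfloor\log_2m'\rfloor$, and pad $u$ and the corresponding part of $z$ with zeros to length $2^{J+1}-1$. The vectors constructed below are afterwards restricted to the original coordinates, which does not increase their norms.

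For $0\le l\le j\le J$, divide $O_j=\{2^j,\dots,2^{j+1}-1\}$ into $2^l$ equal intervals. Let $Z_{j,l}$ be the largest value of $|\langle z,1_U\rangle|/|U|^{1/2}$ over these intervals $U$.

On $O_j$, the vector $u$ is a nonnegative combination of indicators of initial segments, with total weight $u_{2^j}$. Each initial segment is a disjoint union of the intervals above, using at most one for each $l$. Monotonicity also gives $\sum_j2^ju_{2^j}^2\le2\|u\|^2$. Therefore
$$|\langle z,u\rangle|\le\sum_{j=0}^Ju_{2^j}\sum_{l=0}^j2^{(j-l)/2}Z_{j,l}\le2^{1/2}\|u\|\sum_{l=0}^J2^{-l/2}\Big(\sum_{j=l}^JZ_{j,l}^2\Big)^{1/2}. \tag{9}$$

For each $l$, split $\{l,\dots,J\}$ into residue classes modulo $l+1$. A class has at most $J/(l+1)+1$ members. There are thus at most $4^J$ ways to select one of the $2^l$ intervals in $O_j$ for each $j$ in the class. For each nonempty class and each selection, take a $1/2$-net of the unit sphere in the span of the selected indicators. Such a net needs at most $5^{J+1}$ points.

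Let $Z$ be the maximum of $\langle z,w\rangle$ over all these nets. The projection of $z$ onto each span has norm at most $2Z$, so
$$\sum_{j=l}^JZ_{j,l}^2\le4(l+1)Z^2 .$$
Since $\sum_l2^{-l/2}(l+1)^{1/2}$ converges, (9) is at most $C\|u\|Z$. The total number of vectors is at most $2m(J+1)^24^J5^{J+1}$ with $J\le\log_2m$. This is at most $m^A$ for a sufficiently large absolute $A$. $\square$

**Proof of Proposition 3.** Call a vector on an interval *polar* if its inner product with every nondecreasing vector is nonpositive. Equivalently, its initial partial sums are nonnegative and its total is zero. We use the standard characterization of isotonic regression (Robertson et al., 1988, Chapter 1): a nondecreasing $\nu$ equals $\Pi_I\theta$ if and only if $\theta_I-\nu$ is polar and orthogonal to $\nu$. In particular, the residual $r=\theta_I-\Pi_I\theta$ is polar on each block $B$ of $\Pi_I\theta$.

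For such a block with $|B|\ge2$, take $w\in\mathcal N_B$ and put $v=w-\Pi_Bw$. Then $\|v\|\le1$ and $v$ sums to zero. Since $r_B$ is polar and $\Pi_I\theta$ is constant on $B$,
$$\langle r_B,w\rangle\le\langle r_B,v\rangle=\langle\theta,v\rangle\le V_I(\theta).$$
Lemma 1 now gives
$$\|r_B\|_*\le AV_I(\theta). \tag{10}$$
This also holds for singleton blocks, on which $r$ vanishes.

To prove (3), put $h=\operatorname{ext}(\theta_I)$. The residual is nonnegative at the first index of each block and nonpositive at the last. Hence $\theta$ strictly increases across every block boundary. A block with $r_B\ne0$ contains a strict decrease of $\theta$, since a vector that is both polar and nondecreasing is zero. There are thus at most $h/2+1$ such blocks.

With at most $h$ further cuts, these blocks split into at most $2(h+1)$ intervals on which $r$ is monotone. On each interval, the positive and negative parts of $r$ are bumps. By (10), each such bump $u$ satisfies
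$$\|u\|^2=|\langle r_B,u\rangle|\le AV_I(\theta)\|u\| .$$
Summing the squared norms of these at most $4(h+1)$ bumps gives (3).

To prove (4), let $I'$ precede $I''$, and let $\nu$ be the concatenation of $\Pi_{I'}\theta$ and $\Pi_{I''}\theta$. By continuity, there is an $\ell$ for which the bumps
$$u'=(\nu-\ell)_+1_{I'},\qquad u''=(\ell-\nu)_+1_{I''}$$
have equal sums. Put $v=u'-u''$ and $\tilde\nu=\nu-v$. Then $\tilde\nu$ is nondecreasing and equals $\ell$ on the support of $v$. Thus $v$ is polar and orthogonal to $\tilde\nu$.

The vector $\theta_I-\nu$ is also polar. It is orthogonal to both $v$ and $\tilde\nu$, because these are constant on the blocks of the two separate projections. It follows that $\tilde\nu=\Pi_I\theta$ and
$$\delta_I(\theta)=\delta_{I'}(\theta)+\delta_{I''}(\theta)+\|v\|^2 .$$
If $v\ne0$, its support lies in the block $B=\{i:\tilde\nu_i=\ell\}$. By (10),
$$\|v\|^2=\langle r_B,v\rangle\le AV_I(\theta)(\|u'\|+\|u''\|)\le2^{1/2}AV_I(\theta)\|v\| ,$$
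which proves (4). $\square$

**Proof of Lemma 2.** Outside $[0,2b]$, $g$ is the cosine of a real number. On $[0,2b]$, one has $1\le g\le e^{\omega b}$. On $[0,b]$, one has $z(2b-z)\ge bz$. These facts give the three inequalities.

The function $g$ is entire, and $|g(z)|\le e^{\omega(|z|+b)}$ for complex $z$. Bernstein's inequality states that an entire function $f$ of exponential type at most $\omega$, bounded on the real line, satisfies $\sup_{\mathbb R}|f'|\le\omega\sup_{\mathbb R}|f|$ (Boas, 1954, Chapter 11). Hence $|g^{(l)}|\le\omega^le^{\omega b}$ on $\mathbb R$. Define
$$\tilde g=\sum_{l\ge0}\frac{(-1)^lg^{(2l)}}{2^l\,l!}.$$
Then $|\tilde g|\le\exp(\omega b+\omega^2/2)\le n^{\eta/4}$. Taylor expansion gives
$$E\tilde g(z+\xi_1)=\sum_{l,i\ge0}\frac{(-1)^lg^{(2l+2i)}(z)}{2^{l+i}\,l!\,i!}=g(z).$$
The derivative bounds justify all interchanges, and the terms with a given positive value of $l+i$ cancel. $\square$

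**Proof of Theorem 2.** By Lemma 1 and a Gaussian union bound, the event
$$\|\xi\|_*\le t,\qquad|\langle\xi,v\rangle|\le t\quad\text{for all }v\in\mathcal D_{\{1,\dots,n\}} \tag{11}$$
has probability at least $1-4n^{-2}$. Every $\mathcal D_I$ is contained in $\mathcal D_{\{1,\dots,n\}}$.

For a fixed pattern, the terms of $T(\mathcal P)$ coming from dyadic intervals of one length are independent and bounded by $n^{\eta/4}$. Applying Hoeffding's inequality at each length gives
$$\operatorname{pr}\{|T(\mathcal P)-E_\theta T(\mathcal P)|>n\}\le2\log_2n\,\exp\Big\{-\frac{n^{1-\eta/2}}{2(\log_2n)^2}\Big\}.$$
Fix a pattern $\mathcal P_0$ with $\operatorname{ext}(\theta)$ cuts that $\theta$ follows. There are at most $2\exp(n^{1-\eta}L)$ patterns with at most $n^{1-\eta}$ cuts. Thus, with probability at least $1-1/n$, (11) holds and
$$|T(\mathcal P)-E_\theta T(\mathcal P)|\le n \tag{12}$$
holds for $\mathcal P_0$ and for all these patterns. We work on this event.

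By (11), $\hat K_1\le\operatorname{ext}(\theta)$. All signed contrasts associated with $\mathcal P_0$ have nonpositive means, so Lemma 2 gives $E_\theta T(\mathcal P_0)\le n$. By (11) and (12), $\mathcal P_0$ is accepted. This proves (a).

Take $k$ and $H$ as in (b), and put $\Delta=H-k$. Since $\hat K_1\le k$, some $\mu\in\mathcal F_n^k$ has $\|\theta-\mu\|_*\le2t$. Proposition 2 gives $d_k^2(\theta)\le8C_0^2\Delta L$. If $\Delta\le n^{1-\eta/4}$, then $\psi_n(\Delta)\ge(\eta/4)^4\Delta L$, and (b) follows.

Now suppose that $\Delta>n^{1-\eta/4}$. The assumption in (b) forces $k\le n^{1-\eta}$, so $H\le2\Delta$. Take an accepted pattern $\mathcal P$ with at most $k$ cuts. For an interval $I$ inside a piece $J$, abbreviate $V_I=V_I(s_J\theta)$. Acceptance, (11) and (12) give
$$V_I\le2t,\qquad E_\theta T(\mathcal P)\le3n .$$
For each dyadic $I$ inside a piece, Lemma 2 gives
$$\exp\{(\lambda V_I)^{1/2}\}\le1+2\sum_{v\in\mathcal D_I}\{g(s_I\langle\theta,v\rangle)+1\}.$$
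Put $w_I=|I|^{-A-2}\exp\{(\lambda V_I)^{1/2}\}$. Since $|\mathcal D_I|\le|I|^{A+2}$ and there are fewer than $n$ dyadic intervals,
$$\sum_Iw_I\le n+2\{E_\theta T(\mathcal P)+n\}\le9n. \tag{13}$$
For $x,y\ge0$, one has $x^4\le8y^4+8(x-y)_+^4\le8y^4+192e^{x-y}$. Taking $x=(\lambda V_I)^{1/2}$ and $y=(A+4)\log|I|$ yields
$$\lambda^2V_I^2\le C\log^4|I|+192\,|I|^{-2}w_I. \tag{14}$$

Choose $m=2^{j_0}$ with $n/\Delta<m\le2n/\Delta$. Then $2\le m\le2n^{\eta/4}$. Define the *cells at level $j$* as the nonempty intersections of the pieces with the sets $\{(i-1)2^j+1,\dots,i2^j\}$. At level $j_1=\lceil\log_2n\rceil$, the cells are the pieces themselves. Each cell at level $j+1$ is a cell at level $j$ or the union of two such cells.

Apply (3) at level $j_0$ and (4) at every later merger. Writing $h_I=\operatorname{ext}(\theta_I)$, we obtain
$$d_k^2(\theta)\le\sum_J\delta_J(s_J\theta)\le4A^2\sum_{I\text{ at level }j_0}(h_I+1)V_I^2+2A^2\sum_{j=j_0+1}^{j_1}\ \sum_{I\text{ at level }j}V_I^2. \tag{15}$$
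At level $j_0$, one has $h_I+1\le m$ and $\sum_Ih_I\le H$.

At level $j$, at most $2(k+1)$ cells have length less than $2^j$. Since $V_I\le2t$, the total contribution of these short cells to (15) is at most
$$C(k+1)(m+L)L\le Cn^{1-3\eta/4}L^2\le\Delta/L^3\le\psi_n(\Delta).$$
The other cells are dyadic. By (13) and (14), they contribute at most
$$\frac C{\lambda^2}\Big\{\Big(H+\frac nm\Big)\log^4m+\sum_{j>j_0}n2^{-j}j^4+\frac nm\Big\}\le\frac{C\Delta\log^4m}{\lambda^2}\le C\eta^{-4}\psi_n(\Delta).$$
This proves (b). Statements (a) and (b) bound each of the two error probabilities of the test by $1/n$. $\square$

**Proof of Theorem 3.** The upper bound follows from Theorem 2 with $\eta=1/2$.

For the lower bound, choose $\gamma<\gamma'<1/(2\alpha+1)$, and put $N=\lfloor n^{\gamma'}\rfloor$ and $\epsilon^2=N/(2n)$. Let $\chi$ be a smooth nondecreasing function equal to zero on $(-\infty,-1/4]$ and to one on $[1/4,\infty)$. For $\vartheta\in\mathbb R^N$, define
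$$f_\vartheta(x)=\epsilon\Big\{\vartheta_1+\sum_{j=1}^{N-1}(\vartheta_{j+1}-\vartheta_j)\chi(Nx-j)\Big\},$$
and let $Q\vartheta$ be its vector of values at the design points. The function equals $\epsilon\vartheta_j$ on the plateau $j-3/4\le Nx\le j-1/4$, and it is monotone between consecutive plateaus. It therefore has $\operatorname{ext}(\vartheta)$ extrema.

Each value of $f_\vartheta/\epsilon$ is a convex combination of coordinates of $\vartheta$, and each coordinate enters at no more than $2n/N$ design points. Jensen's inequality gives $\|Q\vartheta\|\le\|\vartheta\|$. Given a Gaussian vector $Y'$ with mean $\vartheta$ and identity covariance, the vector
$$QY'+(I_n-QQ^{\mathrm T})^{1/2}\xi,$$
with $\xi$ independent of $Y'$, has the law of the regression data generated by $f_\vartheta$. Thus $Q$ does not increase the total variation distance between the marginal laws of two priors.

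Every plateau contains at least $n/(3N)$ design points. Taking one point from each plateau gives that many disjoint subsequences on which $Q\vartheta$ equals $\epsilon\vartheta$. Passing to a subsequence cannot increase the number of extrema, so
$$d_k^2(Q\vartheta)\ge\frac n{3N}\,\epsilon^2d_k^2(\vartheta)=\frac16d_k^2(\vartheta).$$

Now use the priors from the proof of Theorem 1 with $N$ in place of $n$. This is allowed because $H\le n^\gamma\le N/2$. Their vectors start at zero and have increments bounded by $6(\log N)^{1/2}$. The derivatives of $f_\vartheta$ of orders $0,\dots,\alpha$ are therefore
$$O\{\epsilon N^\alpha(\log N)^{1/2}\}=o(1),$$
and so are eventually bounded by $M$. Finally,
$$\psi_N(H-k)\ge(\gamma'-\gamma)^4(H-k)\log n ,$$
which gives the lower bound. $\square$

## References

Baraud, Y., Huet, S. and Laurent, B. (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. *Ann. Statist.* 33, 214–257.

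Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Statist.* 12, 3713–3735.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49, 272–294.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47, 93–126.

Daskalakis, C., Diakonikolas, I. and Servedio, R. A. (2014). Learning $k$-modal distributions via testing. arXiv:1107.2700.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29, 1–65.

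Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30, 498–527.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Salomond, J.-B. (2018). Testing un-separated hypotheses by estimating a distance. *Bayesian Anal.* 13, 461–484.

Scott, J. G., Shively, T. S. and Walker, S. G. (2015). Nonparametric Bayesian testing for monotonicity. *Biometrika* 102, 617–630.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* 25, 121–124.

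Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.* 47, 994–1024.

Wheeler, M. W., Dunson, D. B. and Herring, A. H. (2016). Bayesian local extrema splines. arXiv:1604.01064.
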